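\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A direct cavity proof of the learning curves\\ of random features on structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the replica method, d'Ascoli, Gabri\'e, Sagun and Biroli computed the asymptotic train and test errors of a random feature model on Gaussian data with block covariance. The established way to prove such formulas is to replace the features by Gaussian ones through a universality theorem, and then to solve the Gaussian problem by a min-max comparison. We give a short proof that uses neither step. It reads the saddle-point equations off the optimality condition of the training problem, and relies only on textbook Gaussian and convex analysis.

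We assume a fixed positive ridge penalty, a Lipschitz activation, a nonnegative convex loss and a moment bound on the labels. Either the activation must be odd or the task sign-symmetric, as both tasks of the original work are. For classification with label flipping, the formulas then hold for every such loss for which the limiting predictor is nonzero, including the square, logistic, hinge and exponential losses. They also hold for square loss regression.
\end{abstract}

\section{Introduction}

In a random feature model \cite{rahimi}, the number of parameters can be varied independently of the input dimension. This has made it a standard setting for the study of double descent \cite{mei,gerace}. To understand how the curve depends on the data and on the loss, d'Ascoli et al.\ \cite{source} solved the model for inputs made of blocks with different variances and different relevance to the labels. Their derivation is a replica computation. They noted that a proof should follow by extending the universality theorem of \cite{hulu} and combining it with the Gaussian analysis of \cite{loureiro}.

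That route passes through many optimization problems: a Gaussian substitute, the hybrids leading to it, perturbed versions of these, and an auxiliary min-max problem. Here we stay with the optimality condition, which expresses the weights as a sum of contributions from the samples. To evaluate this sum we need three facts:
\begin{itemize}
\item[(i)] no single neuron carries a noticeable part of the trained weights;
\item[(ii)] along such spread-out directions, the features are Gaussian;
\item[(iii)] one more sample moves the weights by one Newton step.
\end{itemize}
Fact (i) holds because the neurons are exchangeable and the weights are Lipschitz in the first layer. Fact (ii) follows from the Poincar\'e inequality, and (iii) from Taylor's formula. Taking scalar products of the optimality condition with a few vectors then gives the saddle-point equations.

\paragraph{Contributions}
We prove the main result of \cite{source} (Theorem~\ref{thm}) for any finite number of blocks, together with existence and uniqueness of the saddle point. The source lists no regularity hypotheses. Ours are a positive ridge penalty, a Lipschitz activation, a nonnegative convex loss with a moment bound, and a symmetry condition. We also exclude a degenerate limit, which can occur only for losses with a kink. All activations, losses and teachers used in \cite{source} are covered (Section~\ref{sec:losses}).

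\section{Related Work}

The replica solution for isotropic data is due to \cite{gerace}. For Gaussian features it was proved with Gordon's min-max inequality in \cite{dhifallah}, and for general covariances in \cite{loureiro}. The passage to nonlinear features was proved by Hu and Lu \cite{hulu} for isotropic inputs, smooth odd activations and smooth losses, and by Montanari and Saeed \cite{saeed} in a framework that allows nonconvex problems. The proof in \cite{hulu} already needs versions of (i)--(iii), but uses them to control a Lindeberg replacement, after which the Gaussian problem remains to be solved. We observe that these facts give the answer directly, provided (i) is also known for the images of the weights under certain matrices. Lemma~\ref{lem:flat} proves this for all the matrices at once.

The method is the cavity method \cite{mezard}, made rigorous for robust regression by El Karoui \cite{elkaroui}, whose leave-one-out expansion we follow in Lemma~\ref{lem:loo}. It has been applied to classification with linear factor models \cite{mai} and with concentrated features \cite{seddik}; see also \cite{yaakoubi}. The closest recent work is that of Zhang, Louart, Tiomoko and Liao \cite{zhang}, who treat features satisfying a Poincar\'e inequality, and nonsmooth penalties, by a Hamilton--Jacobi interpolation. Their losses are $C^4$ with bounded slope, which excludes the square and hinge losses. Their equations also retain a high-dimensional vector whose score may be non-Gaussian, so (i) and (ii) would still be needed to reach the formulas of \cite{source}.

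Several other steps adapt known ideas. Lemma~\ref{lem:clt} is a central limit theorem of the kind found in \cite{goldt,hulu}, and its proof is the second-order Poincar\'e argument of Chatterjee \cite{chatterjee}. The resolvent computation is classical \cite{silverstein}. Proving uniqueness by lifting the scalar equations to a convex problem is an idea from \cite{mrsy,bellec}. Smoothing the loss was suggested in \cite{hulu}. Lemma~\ref{lem:force} uses a Kashin-type inequality, obtained by the net argument of \cite{baraniuk}.

\section{The model and its solution}

\paragraph{Strong and weak features}
Split $\R^D$ into a fixed number of coordinate blocks, with projections $\Pi_i$ and limiting relative sizes $\phi_i>0$. Inputs and teacher are independent, with
\[
x\sim\cN\Big(0,\sum_i\sigma_{x,i}\Pi_i\Big),\qquad \beta\sim\cN\Big(0,\sum_i\sigma_{\beta,i}\Pi_i\Big).
\]
The label $y$ lies in a closed subset of $\R$. It is drawn from a channel $\mathcal P_t(\cdot\,|\,\nu)$, where $\nu=\beta\cdot x/\sqrt D$. Set $r=\sum_i\phi_i\sigma_{x,i}$ and $\rho=\sum_i\phi_i\sigma_{x,i}\sigma_{\beta,i}$. We take $\sigma_{x,i}>0$ and $\rho>0$.

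\paragraph{Random features}
Let $F\in\R^{P\times D}$ have i.i.d.\ $\cN(0,1)$ entries, independent of the data. Given $N$ samples and a fixed $\lambda>0$, let
\[
\hat y_w(x)=\frac{w\cdot\sigma(Fx/\sqrt D)}{\sqrt P},\qquad
\hat w=\argmin_w\ \sum_{\mu=1}^N\ell\big(y_\mu,\hat y_w(x_\mu)\big)+\frac\lambda2\|w\|^2 .
\]
Write $\hat y=\hat y_{\hat w}$, and let $\epsilon_t=\frac1N\sum_\mu\ell(y_\mu,\hat y(x_\mu))$ be the training loss. With $s=F^\top\hat w/\sqrt P$, the \emph{overlaps} are
\begin{equation}\label{eq:overlaps}
s^\top\Pi_i\beta/D,\qquad s^\top\Pi_i s/D,\qquad \|\hat w\|^2/P .
\end{equation}
We let $P\to\infty$ with $N/P\to\alpha$ and $D/P\to\gamma$, both in $(0,\infty)$. For $p\sim\cN(0,r)$, put $\kappa_1=\E[p\,\sigma(p)]/r$ and $\kappa_\star^2=\Var\sigma(p)-r\kappa_1^2$.

\paragraph{Assumptions}
\begin{itemize}
\item[(A1)] The activation $\sigma$ is Lipschitz and not constant.
\item[(A2)] The loss $\ell(y,h)$ is nonnegative, continuous, and convex in $h$. For every $k$, the moments $\E[\ell(y,\pm1)^k\,|\,\nu]$ are bounded by a polynomial in $\nu$. With positive probability, $0$ does not minimize $\ell(y,\cdot)$ (otherwise $\hat w=0$).
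\item[(A3)] Either $\sigma$ is odd, or the task is symmetric: $\ell(-y,-h)=\ell(y,h)$ and $\mathcal P_t(-y\,|-\nu)=\mathcal P_t(y\,|\,\nu)$.
\end{itemize}
The last assumption reflects the fact that the formulas of \cite{source} contain no intercept.

\paragraph{Saddle-point equations}
Given $(M,Q,V)$, take $\nu\sim\cN(0,\rho)$, $y\sim\mathcal P_t(\cdot\,|\,\nu)$ and an independent $\zeta\sim\cN(0,1)$. Define
\[
S=\sqrt{Q-M^2/\rho},\quad \omega=\frac M\rho\nu+S\zeta,\quad
\eta=\argmin_h\Big\{\frac{(h-\omega)^2}{2V}+\ell(y,h)\Big\},\quad f=\frac{\eta-\omega}V .
\]
Then $-f$ is a subgradient of $\ell(y,\cdot)$ at $\eta$, and $f=f(y,\omega,V)$ is Lipschitz and nonincreasing in $\omega$. The equations involving the loss are
\begin{gather}
\hat q=\alpha\,\E f^2,\qquad \hat V=-\alpha\,\E\,\partial_\omega f,\qquad \hat m=\big(\alpha\,\E[\nu f]+\hat VM\big)/\rho,\label{eq:hats}\\
(\hat V_{s,i},\hat q_{s,i},\hat m_{s,i})=\frac{\sigma_{x,i}}\gamma\,(\kappa_1^2\hat V,\kappa_1^2\hat q,\kappa_1\hat m),\qquad
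(\hat V_w,\hat q_w)=\kappa_\star^2\,(\hat V,\hat q).\label{eq:blockhats}
\end{gather}
Integration by parts gives $\hat VS=-\alpha\,\E[\zeta f]$. Next, the relations
\begin{equation}\label{eq:v}
v_{s,i}=\frac{\phi_i v_w}{1+\hat V_{s,i}v_w},\qquad (\lambda+\hat V_w)v_w+\gamma\sum_i\hat V_{s,i}v_{s,i}=1
\end{equation}
determine $v_w>0$ as a smooth function of $\hat V_w,\hat V_{s,i}\ge0$, because the left side of the second relation increases with $v_w$ at rate at least $\lambda$. With the potential $\Psi_w=\frac12\hat q_wv_w+\frac\gamma2\sum_i(\sigma_{\beta,i}\hat m_{s,i}^2+\hat q_{s,i})v_{s,i}$, the remaining equations are
\begin{gather}
m_{s,i}=\frac1\gamma\frac{\partial\Psi_w}{\partial\hat m_{s,i}},\qquad
q_{s,i}=-\frac2\gamma\frac{\partial\Psi_w}{\partial\hat V_{s,i}},\qquad
q_w=-2\frac{\partial\Psi_w}{\partial\hat V_w},\label{eq:mq}\\
M=\kappa_1\sum_i\sigma_{x,i}m_{s,i},\quad
Q=\kappa_1^2\sum_i\sigma_{x,i}q_{s,i}+\kappa_\star^2q_w,\quad
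V=\kappa_1^2\sum_i\sigma_{x,i}v_{s,i}+\kappa_\star^2v_w.\label{eq:MQV}
\end{gather}
By a \emph{solution} we mean one with $V>0$ and $S>0$.

\paragraph{Main result}
\begin{theorem}\label{thm}
Under (A1)--(A3), the overlaps \eqref{eq:overlaps} converge in probability to constants $m_{s,i},q_{s,i},q_w$. The values $M,Q$ that they define through \eqref{eq:MQV} satisfy $Q\ge M^2/\rho$.
\begin{itemize}
\item[(a)] The inequality is strict if $\ell(y,\cdot)$ is almost surely differentiable at $M\nu/\rho$.
\item[(b)] Whenever it is strict, \eqref{eq:hats}--\eqref{eq:MQV} have exactly one solution, and its overlaps are these constants. Moreover, in probability, $\epsilon_t\to\E\,\ell(y,\eta)$, and the law of $(\nu,\hat y(x))$ over a fresh input converges, with its second moments, to $\cN\big(0,\big(\begin{smallmatrix}\rho&M\\M&Q\end{smallmatrix}\big)\big)$. In particular,
\[
\epsilon_g=\mathbb P_x\big(\sign\hat y(x)\ne\sign\nu\big)\to\frac1\pi\cos^{-1}\frac M{\sqrt{\rho Q}},\qquad
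\frac12\E_x(\hat y(x)-\nu)^2\to\frac{\rho+Q-2M}2 .
\]
\end{itemize}
\end{theorem}

Given $\omega=\sqrt Q\,\xi$, the teacher score $\nu$ has law $\cN(M\xi/\sqrt Q,\ \rho-M^2/Q)$. Hence $\E\,\ell(y,\eta)$ is the integral against $\mathcal Z^0$ displayed in \cite{source}.

\paragraph{Conventions and steps of the proof}
We use the normalizations $1/\sqrt P$ and $1/N$ from the derivation in \cite{source}. Equations \eqref{eq:hats}--\eqref{eq:MQV} are its stationarity conditions at zero temperature, with the block traces evaluated through \eqref{eq:v}. Some expanded expressions in its supplement differ from these, and we do not assert them as printed. For example, $q_{s,i}$ receives a contribution from every block, and for square loss classification $\hat m$ carries the factor $c_0$ of Section~\ref{sec:losses}.

The proof is in Appendix~\ref{app}. For the square and logistic losses with an odd activation such as $\tanh$, it ends with Section~\ref{app:saddle}. Section~\ref{app:general} adds general convex losses and activations such as ReLU.

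\section{Effect of the loss function}\label{sec:losses}

\paragraph{Classification}
Let $y=\sign\nu$, flipped with probability $\Delta$. Let $\ell(y,h)=\ell_0(yh)$, where $\ell_0:\R\to[0,\infty)$ is convex and not minimized at $0$. Then (A2) and (A3) hold, however fast $\ell_0$ grows. A convex function has countably many kinks, and $M\nu/\rho$ has a density unless $M=0$. So by (a), the conclusions of (b) hold unless $Q=0$ and $\ell_0$ has a kink at the origin. In that case the formulas of \cite{source}, which divide by $\sqrt Q$, are undefined. The square, logistic, hinge and exponential losses have no such kink. Measured against flipped labels, the test error is $\Delta+(1-2\Delta)\epsilon_g$.

\paragraph{Square loss}
For $\ell=\frac12(y-h)^2$, part (a) always applies and $f=(y-\omega)/(1+V)$. With $c_0=\E[\nu y]/\rho$,
\[
\hat V=\frac\alpha{1+V},\qquad \hat m=\frac{\alpha c_0}{1+V},\qquad
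\lim\epsilon_t=\frac{\hat q}{2\alpha}=\frac{\E y^2+Q-2c_0M}{2(1+V)^2}.
\]
Regression with additive Gaussian noise satisfies (A2) and (A3) and has $c_0=1$. Classification has $c_0=(1-2\Delta)\sqrt{2/(\pi\rho)}$.

\section{Conclusion}

Under (A1)--(A3), the learning curves of \cite{source} follow from a one-dimensional central limit theorem and the optimality condition. The block form of the covariance matters only when the final traces are evaluated. We have not addressed rates of convergence, the ridgeless case, or discontinuous activations.

\appendix
\section{Derivations}\label{app}

\subsection{Outline}

\paragraph{Notation}
Let $\tr=\frac1P\Tr$. We write $Y=O(\delta)$ if $\|Y\|/\delta$ has all its moments bounded uniformly in $P$. We write $Y\simeq Y'$ if $\|Y-Y'\|\to0$ in probability. Norms are Euclidean or operator norms. For $O(1)$ quantities, $\simeq$ is convergence in $L^2$, so it passes to conditional expectations. ``W.h.p.'' means with probability tending to one. Set
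\begin{gather*}
\bar z=\E_x\sigma(Fx/\sqrt D),\qquad z=\sigma(Fx/\sqrt D)-\bar z,\qquad \Omega=\E_x[zz^\top],\qquad \chi=\E_x[\nu z],\\
K_i=F\Pi_iF^\top/D,\qquad a_i=F\Pi_i\beta/D,\qquad \bar u=\bar z/\max(1,\|\bar z\|),\qquad G_t=(\lambda+t\Omega)^{-1}.
\end{gather*}
In the variable $\theta=w/\sqrt P$, the overlaps are $a_i\cdot\theta$, $\theta^\top K_i\theta$ and $\|\theta\|^2$. Let $Z$ be the matrix with rows $z_\mu$. Note that $\E_x\nu^2\simeq\rho$ and that $\Omega_\perp=\Omega-\chi\chi^\top/\E_x\nu^2$ is positive semidefinite.

\paragraph{Gaussian tools}
For Lipschitz functions $X,Y$ of a standard Gaussian vector $\xi$, we use three classical facts \cite{ledoux}. The Poincar\'e inequality states that $\Var X\le\E\|\nabla X\|^2$. If $X$ is $L$-Lipschitz, it deviates from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/2L^2}$. Finally, if $\xi'$ is an independent copy of $\xi$,
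\begin{equation}\label{eq:cov}
\operatorname{Cov}(X,Y)=\int_0^1\E\,\nabla Y(\xi)\cdot\nabla X\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,dt .
\end{equation}
Given $F$, the vector $z$ is a Lipschitz function of the standardized input, with constant $C\|F\|/\sqrt P$. By concentration and the usual net argument, $F$, $Z$ and the matrix of inputs are $O(\sqrt P)$, and have norm at most $C\sqrt P$ w.h.p. Also $\|\Omega\|\le C\|F\|^2/P$. If $u=O(\delta)$, $A=O(1)$ and $x$ is independent of $(F,u,A)$, then
\begin{equation}\label{eq:basic}
u\cdot z=O(\delta),\qquad z^\top Az/P\simeq\tr(\Omega A).
\end{equation}
The second relation holds because the conditional variance is $O(1/P)$ by Poincar\'e. The preactivations $p_j=F_j\cdot x/\sqrt D$ have covariance $\Gamma=\sum_i\sigma_{x,i}K_i$ given $F$. A union bound gives $\max_j|\Gamma_{jj}-r|\simeq0$, and $\max_{j\ne k}\Gamma_{jk}^2\le C\log P/P$ w.h.p.

\paragraph{The smooth centered problem}
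Until Section~\ref{app:general} the loss is \emph{smooth}: its derivatives $\ell',\ell''$ in $h$ are jointly continuous, and $\ell'',\ell'''$ are bounded. Since $\ell\ge0$, this implies $\ell'^2\le C\ell$. We let $\theta$ minimize
\[
\mathcal L(\theta)=\frac1P\sum_\mu\ell(y_\mu,z_\mu\cdot\theta)+\frac\lambda2\|\theta\|^2 .
\]
For odd $\sigma$ we have $\bar z=0$, so this is the original problem. Put $h_\mu=z_\mu\cdot\theta$, $g_\mu=-\ell'(y_\mu,h_\mu)$ and $\ell''_\mu=\ell''(y_\mu,h_\mu)$. The optimality condition and the Hessian are
\begin{equation}\label{eq:kkt}
\lambda\theta=\frac1P\sum_\mu g_\mu z_\mu,\qquad H=\lambda+\frac1P\sum_\mu\ell''_\mu z_\mu z_\mu^\top .
\end{equation}
Since $\mathcal L(\theta)\le\mathcal L(0)$, both $\|\theta\|^2$ and $\|g\|^2/P$ are at most $C\mathcal L(0)=O(1)$.

Section~\ref{app:gauss} proves facts (i) and (ii). Section~\ref{app:cavity} proves (iii) and evaluates the two sums in \eqref{eq:kkt}. Section~\ref{app:rmt} computes the resulting traces, and Section~\ref{app:saddle} identifies the limit.

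\subsection{Gaussian scores along flat directions}\label{app:gauss}

Call a random vector $u$ \emph{flat} if $u=O(1)$ and $\|u\|_\infty\simeq0$. An \emph{admissible matrix} is a fixed finite product, possibly empty, of matrices $K_i$, $\Omega$ and $G_t$ with $t\ge0$. An \emph{admissible vector} is the image of $\chi$, $a_i$ or $\bar u$ under such a matrix.

\begin{lemma}\label{lem:flat}
Admissible vectors are flat, and so is $A\theta$ for every admissible $A$.
\end{lemma}
\begin{proof}
Let $u$ be one of these vectors. It is $O(1)$. Condition on $\beta$ and the samples, and regard $u$ as a function of $F$. We may assume that $\mathcal L(0)\le C$, that $\beta$ and the input matrix have norm at most $C\sqrt P$, and that
$\mathcal G=\{F:\|F\|,\|Z\|\le C\sqrt P\}$
has probability $1-o(1)$. On $\mathcal G$ we have $\|u\|\le C$.

Take $F,F'\in\mathcal G$ at Frobenius distance $\delta\sqrt P$. Their feature vectors differ by at most $C\delta$ in $L^2(x)$. Hence $\bar z,\bar u,\chi,\Omega$ and $G_t$ change by at most $C\delta$. The same is true of $K_i$, $a_i$ and $Z/\sqrt P$, directly from their definitions. At the point $\theta(F)$, the gradient of the objective built from $F'$ therefore has norm at most
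\[
\frac1P\|Z-Z'\|\,\big(\|g\|+C\|Z'\|\|\theta\|\big)\le C\delta .
\]
By strong convexity, $\theta$ also changes by at most $C\delta$. So each coordinate $u_j$ is $C/\sqrt P$-Lipschitz on $\mathcal G$. Extend it to all $F$ with the same constant.

Permuting the rows of $F$ preserves $\mathcal G$ and permutes the coordinates of $u$. Thus $\E[u_j^2\mathbf 1_{\mathcal G}]\le C/P$, and the median of the extended $u_j$ is at most $C/\sqrt P$ in absolute value. Concentration and a union bound give $\|u\|_\infty\le C\sqrt{\log P/P}$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $u$ be flat and let $x$ be independent of $(F,\beta,u)$. For each $c\in\R$, the variable $X=c\nu+u\cdot z$ satisfies $\E_xe^{iX}\simeq\exp(-\frac12\E_xX^2)$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma''$ is bounded. As a function of the standardized input $\xi$, the variable $X$ has gradient $O(1)$ and Hessian $O(1)\|u\|_\infty$, uniformly in $\xi$. Hence
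\[
T=\int_0^1\nabla X(\xi)\cdot\nabla X\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,dt
\]
has conditional variance $\simeq0$ by Poincar\'e. By \eqref{eq:cov}, its conditional mean is $\E_xX^2$, and $\Phi(k)=\E_xe^{ikX}$ satisfies
\[
\Phi'(k)=-k\,\E_{\xi,\xi'}[Te^{ikX}]\simeq-k\,(\E_xX^2)\,\Phi(k)
\]
uniformly on $[0,1]$. Integrating gives the claim.

In general, replace $\sigma$ by $\sigma_\delta=\E\,\sigma(\cdot+\delta\zeta)$. By Poincar\'e, this changes $X$ by a centered variable of variance at most $O(1)\max_j\E_x(\sigma'-\sigma_\delta')^2(p_j)$. The maximum tends to $\E(\sigma'-\sigma_\delta')^2(\sqrt r\zeta)$, which vanishes as $\delta\to0$.
\end{proof}

Linear combinations of flat vectors are flat. So for flat $u,u'$, the triple $(\nu,u\cdot z,u'\cdot z)$ is asymptotically Gaussian. The convergence holds jointly with the label. Indeed, $\E[e^{ity}|\nu]$ is a bounded function of the exactly Gaussian variable $\nu$, whose variance tends to $\rho$, and can be approximated in $L^1$ by bounded continuous functions.

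\subsection{Adding one sample}\label{app:cavity}

A superscript $\circ$ refers to the problem without the first sample. Let $J=(H^\circ)^{-1}$. Let $\eta_1$, $f_1$ and $\partial_\omega f_1$ be evaluated at $(y,\omega,V)=(y_1,\ z_1\cdot\theta^\circ,\ \tr\Omega J)$. For a smooth loss,
\[
f=-\ell'(y,\eta),\qquad |f|\le|\ell'(y,\omega)|\le C\big(\ell(y,0)^{1/2}+|\omega|\big),\qquad
-\partial_\omega f=\frac{\ell''(y,\eta)}{1+V\ell''(y,\eta)},
\]
and these functions are continuous up to $V=0$.

\begin{lemma}\label{lem:loo}
For admissible $A$, we have $\theta\simeq\theta^\circ$, $h_2\simeq h_2^\circ$, $\tr AH^{-1}\simeq\tr AJ$, and
\[
h_1\simeq\eta_1,\quad g_1\simeq f_1,\quad z_1^\top A(\theta-\theta^\circ)\simeq f_1\tr(\Omega AJ),\quad
\frac{\ell_1''}Pz_1^\top AH^{-1}z_1\simeq-\partial_\omega f_1\tr(\Omega AJ).
\]
All these quantities are $O(1)$.
\end{lemma}
\begin{proof}
Let $V_1=z_1^\top Jz_1/P$ and $\tilde f=f(y_1,z_1\cdot\theta^\circ,V_1)=O(1)$. By \eqref{eq:basic}, $V_1\simeq\tr\Omega J$, so $\tilde f\simeq f_1$. Consider the step $d=\tilde fJz_1/P$. The definition of $f$ gives $\ell'(y_1,z_1\cdot(\theta^\circ+d))=-\tilde f$. So in the Taylor expansion of $\nabla\mathcal L(\theta^\circ+d)$, the first sample cancels the linear term $H^\circ d$, leaving
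\[
\nabla\mathcal L(\theta^\circ+d)=\frac1P\sum_{\mu\ge2}e_\mu z_\mu,\qquad |e_\mu|\le C(z_\mu\cdot d)^2 .
\]
For $\mu\ge2$, \eqref{eq:basic} gives $z_\mu\cdot d=\tilde f\,z_1\cdot Jz_\mu/P=O(P^{-1/2})$. The vector $(e_\mu)$ is therefore $O(P^{-1/2})$, and the gradient is $O(1/P)$. By strong convexity,
\[
\theta=\theta^\circ+\tilde fJz_1/P+O(1/P).
\]
In particular $h_\mu-h_\mu^\circ=O(P^{-1/2})$ for $\mu\ge2$, so $\max_{\mu\ge2}|h_\mu-h_\mu^\circ|\simeq0$. Since $\ell'''$ is bounded, $H\simeq H^\circ+\ell_1''z_1z_1^\top/P$. The Sherman--Morrison formula gives
\[
H^{-1}\simeq J-\frac{\ell_1''}{1+\ell_1''V_1}\,\frac{Jz_1z_1^\top J}P .
\]
Each claim follows by substituting the last two displays and applying \eqref{eq:basic}.
\end{proof}

Define $(M_P,Q_P,V_P)=(\chi\cdot\theta,\ \theta^\top\Omega\theta,\ \tr\Omega H^{-1})$. In the next lemma, $\eta$ and $\hat m,\hat q,\hat V$ are computed from this random triple through \eqref{eq:hats}, with $S=(Q_P-M_P^2/\rho)_+^{1/2}$. The last three are continuous functions of the triple and are $O(1)$. Moreover $0\le\hat V\le C$. Write $G=G_{\hat V}$.

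\begin{lemma}\label{lem:cavity}
Let $a$ and $A$ be admissible, and let $\psi$ be continuous with $|\psi(y,h)|\le C(1+\ell(y,0)+h^2)$. Then $\frac1N\sum_\mu\psi(y_\mu,h_\mu)\simeq\E\,\psi(y,\eta)$, and
\begin{equation}\label{eq:equiv}
\tr AH^{-1}\simeq\tr AG,\qquad a\cdot\theta\simeq\hat m\,a^\top G\chi,\qquad
\theta^\top A\theta\simeq\hat m^2\chi^\top GAG\chi+\hat q\tr(\Omega GAG).
\end{equation}
\end{lemma}
\begin{proof}
We use the following averaging rule, in which $\E_1$ integrates over the first sample. Let $X_\mu=O(1)$ be permuted along with the samples. Let $Y=O(1)$ be symmetric in the samples, with $Y\simeq\E_1X_1$. Suppose that $\bar X=\frac1N\sum_\mu X_\mu\simeq\bar X^\circ$, where $\bar X^\circ=O(1)$ does not involve the first sample. Then $\bar X\simeq Y$, because
\[
\E(\bar X-Y)^2=\E(\bar X-Y)(X_1-Y)=\E(\bar X^\circ-\E_1X_1)(X_1-\E_1X_1)+o(1)=o(1).
\]
We apply this three times. Each time, Lemma~\ref{lem:loo} supplies $\bar X^\circ$ and expresses $X_1$ through $y_1$ and projections of $z_1$ on vectors that do not involve the first sample. These vectors are flat by Lemma~\ref{lem:flat}. By Lemma~\ref{lem:clt} and the moment bounds, $\E_1X_1$ may then be computed as if the projections were Gaussian.

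The choice $X_\mu=\psi(y_\mu,h_\mu)$ gives the first claim.

Next take $X_\mu=\ell''_\mu z_\mu^\top AH^{-1}z_\mu/P$. By \eqref{eq:kkt}, $\frac1P\sum_\mu X_\mu=\tr A-\lambda\tr AH^{-1}$. The rule gives
\begin{equation}\label{eq:I}
\tr\big[(\lambda+\hat V\Omega)AH^{-1}\big]\simeq\tr A .
\end{equation}

Finally take $X_\mu=g_\mu z_\mu\cdot u$ with $u=a+A\theta$, where $a$ or $A$ may be zero. By \eqref{eq:kkt}, $\frac1P\sum_\mu X_\mu=\lambda u\cdot\theta$. Also $X_1\simeq f_1U+f_1^2\tr(\Omega AJ)$, where $U=z_1\cdot u^\circ$. In the Gaussian limit, $U-(u\cdot\chi)\nu/\rho$ and $\omega-M_P\nu/\rho$ are independent of $(\nu,y)$ and have covariance $u^\top\Omega\theta-M_P\,u\cdot\chi/\rho$. Integration by parts gives $\alpha\,\E_1[f_1U]\simeq\hat m\,u\cdot\chi-\hat Vu^\top\Omega\theta$. Therefore
\begin{equation}\label{eq:II}
u^\top(\lambda+\hat V\Omega)\theta\simeq\hat m\,u\cdot\chi+\hat q\tr(\Omega AH^{-1}).
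\end{equation}

When $a$ or $A$ contains factors $G_t$, both sides of these relations are Lipschitz in $t$ with an $O(1)$ constant. They thus hold uniformly for $t\in[0,C]$, and we may set $t=\hat V$. Replacing $A$ by $GA$ in \eqref{eq:I} gives the first relation of \eqref{eq:equiv}. Taking $u=Ga$ in \eqref{eq:II} gives the second. Taking $u=GA\theta$ gives $\theta^\top A\theta\simeq\hat m\,\theta\cdot A^\top G\chi+\hat q\tr(\Omega GAH^{-1})$, which the first two relations turn into the third.
\end{proof}

\subsection{Traces of block matrices}\label{app:rmt}

\begin{lemma}\label{lem:traces}
Given $\hat m\in\R$ and $\hat q,\hat V\ge0$, define the other parameters by \eqref{eq:blockhats}--\eqref{eq:MQV}. The right sides of \eqref{eq:equiv} converge in probability, locally uniformly in $(\hat m,\hat q,\hat V)$. For $A=K_i,I,\Omega$, the first tends to $v_{s,i},v_w,V$ and the third to $q_{s,i},q_w,Q$. For $a=a_i,\chi,\bar u$, the second tends to $m_{s,i},M,0$.
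\end{lemma}
\begin{proof}
Pointwise convergence suffices, by the Lipschitz bound just used.

\emph{The activation.} Write $z_j=\kappa_{1,j}p_j+z_j^\perp$, where $z_j^\perp$ collects the Hermite components of degree at least two. Both $\kappa_{1,j}$ and $\E_x(z_j^\perp)^2$ are continuous functions of $\Gamma_{jj}$, so they tend uniformly to $\kappa_1$ and $\kappa_\star^2$. By orthogonality of Hermite polynomials, $z_j^\perp$ is uncorrelated with $x$, and $|\E_xz_j^\perp z_k^\perp|\le C\Gamma_{jk}^2\le C\log P/P$ for $j\ne k$, w.h.p. Hence
\[
\chi\simeq\kappa_1\sum_i\sigma_{x,i}a_i,\qquad \tr(\Omega-\Omega_0)^2\simeq0\quad\text{for }\Omega_0=\kappa_1^2\Gamma+\kappa_\star^2I .
\]
In particular $\tr\Omega\simeq r\kappa_1^2+\kappa_\star^2>0$. Inside normalized traces, we may replace $\Omega$ by $\Omega_0$, and $G$ by
\[
R=\Big(\lambda+\hat V_w+\gamma\sum_i\hat V_{s,i}K_i\Big)^{-1}.
\]

\emph{The teacher.} Let $B=O(1)$ depend only on $F$. Over $\beta$, the variables $\bar u^\top Ba_j$ and $a_i^\top Ba_j$ have variance $O(1/P)$. So $\bar u^\top Ba_j\simeq0$ and $a_i^\top Ba_j\simeq\delta_{ij}\sigma_{\beta,i}\tr(K_iB)/\gamma$. Consequently, the second expression in \eqref{eq:equiv} is $\simeq0$ for $a=\bar u$, and $\simeq\sigma_{\beta,i}\hat m_{s,i}\tr K_iR$ for $a=a_i$. The third is $\simeq\tr(\Lambda RAR)$, where
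\[
\Lambda=\hat q_w+\gamma\sum_j(\sigma_{\beta,j}\hat m_{s,j}^2+\hat q_{s,j})K_j .
\]

\emph{The first layer.} Treat $\hat V_w,\hat V_{s,i}\ge0$ as free variables. For a column $\xi$ of $F$ in block $i$, Sherman--Morrison and concentration of Gaussian quadratic forms give $\xi^\top R\xi/P\simeq\tr R/(1+\hat V_{s,i}\tr R)$. Averaging over the block,
\[
\tr K_iR\simeq\frac{\phi_i\tr R}{1+\hat V_{s,i}\tr R},\qquad\text{while}\qquad
(\lambda+\hat V_w)\tr R+\gamma\sum_i\hat V_{s,i}\tr K_iR=1 .
\]
By the monotonicity noted after \eqref{eq:v}, $\tr R\simeq v_w$ and $\tr K_iR\simeq v_{s,i}$. Hence $\frac12\tr\Lambda R\simeq\Psi_w$. The second derivatives of $\tr\Lambda R$ in $\hat V_{s,i}$ and $\hat V_w$ are uniformly $O(1)$, so its first derivatives converge too. They equal $-\gamma\tr(\Lambda RK_iR)$ and $-\tr(\Lambda R^2)$, which gives \eqref{eq:mq}. The cases $A=\Omega$ and $a=\chi$ follow by linearity.
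\end{proof}

\subsection{Identifying the saddle point}\label{app:saddle}

\begin{lemma}\label{lem:unique}
For any loss satisfying (A2), smooth or not, \eqref{eq:hats}--\eqref{eq:MQV} have at most one solution.
\end{lemma}
\begin{proof}
Given a solution, put $\tau=\sqrt{\hat q}$ and $k=\alpha\,\E[\nu f]/\rho$. Draw $n\sim\cN(0,\Omega/P)$ and set $\vartheta=G(\hat m\chi+\tau n)$. By Lemma~\ref{lem:traces} and the definition of $G$,
\[
\chi\cdot\vartheta\simeq M,\qquad \vartheta^\top\Omega_\perp\vartheta\simeq S^2,\qquad n\cdot\vartheta\simeq V\tau,\qquad
\lambda\vartheta\simeq k\chi+\tau n-\hat V\Omega_\perp\vartheta .
\]
Take a second solution, marked by primes and built on the same $n,\nu,y,\zeta$. Write $\delta X=X-X'$. Subtract the two versions of the last relation, multiply by $\delta\vartheta$, and use the Cauchy--Schwarz bound $\vartheta^\top\Omega_\perp\vartheta'\le SS'+o(1)$:
\[
\lambda\|\delta\vartheta\|^2\le\Xi+o(1),\qquad \Xi=\delta k\,\delta M+\delta\tau\,\delta(V\tau)-\delta S\,\delta(\hat VS).
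\]
On the other hand, subgradients are monotone and $\eta=M\nu/\rho+S\zeta+Vf$, so
\[
0\ge\alpha\,\E[\delta f\,\delta\eta]=\Xi+(V+V')\big(\tau\tau'-\alpha\,\E ff'\big).
\]
The last bracket is nonnegative by Cauchy--Schwarz. It must therefore vanish, and $\vartheta\simeq\vartheta'$. Thus $M=M'$, $S=S'$ and $V\tau=V'\tau'$, and it follows that $\E(Vf-V'f')^2=0$. Multiplying $Vf=V'f'$ by $\zeta$ and averaging gives $V\hat V=V'\hat V'$. By \eqref{eq:v}, $V\hat V=1-\lambda v_w$, which is strictly increasing in $\hat V$. Hence $\hat V=\hat V'$ and $V=V'$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm} for the smooth centered problem}
The triple $(M_P,Q_P,V_P)$ is tight. By Lemmas~\ref{lem:cavity} and~\ref{lem:traces}, it is $\simeq$ to its image under the continuous map \eqref{eq:hats}--\eqref{eq:MQV}. So any subsequential limit in distribution is almost surely a fixed point. It also satisfies
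\begin{equation}\label{eq:apriori}
Q-M^2/\rho\ge\hat qV^2,\qquad Q\le C\hat q,\qquad \frac1{C(1+\hat V)}\le V\le C,
\end{equation}
with $C$ independent of the loss. The first bound holds because \eqref{eq:equiv} gives $Q_P-M_P^2/\rho\simeq\hat m^2\chi^\top G\Omega_\perp G\chi+\hat q\tr(\Omega G\Omega G)$. The second comes from $\lambda\|\theta\|\le\|Z\|\|g\|/P$ and $\|g\|^2/P\simeq\hat q$. The third comes from $V_P\simeq\tr\Omega G$.

If $S=0$, then \eqref{eq:apriori} gives $\hat q=Q=0$. Then $\ell'(y,0)=0$ almost surely, contrary to (A2). So the limit is a solution, and by Lemma~\ref{lem:unique} the triple converges to it in probability. Lemmas~\ref{lem:cavity} and~\ref{lem:traces} now give the overlaps and, with $\psi=\ell$, the training loss. Lemmas~\ref{lem:flat} and~\ref{lem:clt} give the law of $(\nu,z\cdot\theta)$ for a fresh input. \qed

\medskip
For the next section we record that $\bar u\cdot\theta\simeq0$. For a symmetric task, also $\frac1P\sum_\mu g_\mu\simeq\alpha\,\E f=0$.

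\subsection{General losses and uncentered features}\label{app:general}

Let $\hat\theta=\hat w/\sqrt P$ solve the original problem. Its scores are $\hat h_\mu=z_\mu\cdot\hat\theta+b$, with intercept $b=\bar z\cdot\hat\theta$. There are subgradients $-\hat g_\mu$ of $\ell(y_\mu,\cdot)$ at $\hat h_\mu$ such that
\begin{equation}\label{eq:kkt2}
\lambda\hat\theta=\frac1P\sum_\mu\hat g_\mu(z_\mu+\bar z).
\end{equation}

\begin{lemma}\label{lem:force}
W.h.p.\ $\|\hat\theta\|\le C$ and $\|\hat g\|^2\le CP$, where $C$ depends on the loss only through an upper bound on $\E[\ell(y,1)+\ell(y,-1)]$. The same holds for the centered problem. Moreover, $|b|$ is w.h.p.\ bounded by a constant.
\end{lemma}
\begin{proof}
Comparison with $w=0$ bounds $\|\hat\theta\|$ and $\epsilon_t$. The subgradient inequality at the points $\pm1$ gives $|\hat g_\mu|\le\ell(y_\mu,1)+\ell(y_\mu,-1)-\hat g_\mu\hat h_\mu$. Since $\hat g\cdot\hat h=\lambda P\|\hat\theta\|^2\ge0$, we get $\|\hat g\|_1\le CP$.

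Let $\Pi_\perp$ project orthogonally to $\bar z$, and condition on a typical $F$. For a unit vector $v$, the norm $\|\Pi_\perp Z^\top v\|$ is $C$-Lipschitz in the inputs and has mean square $\Tr\Pi_\perp\Omega\ge cP$. It therefore exceeds $c'\sqrt P$ outside probability $e^{-c''P}$. For small $\delta>0$, the unit vectors with at most $\delta P$ nonzero entries have a net of any prescribed mesh with fewer than $e^{c''P/2}$ points. As $\|Z\|\le C\sqrt P$, w.h.p.\ all these vectors satisfy $\|\Pi_\perp Z^\top v\|\ge c'\sqrt P/2$.

Split $\hat g=g'+g''$, where $g'$ holds the $\lfloor\delta P\rfloor$ entries largest in absolute value. Then $\|g''\|\le\|\hat g\|_1/\sqrt{\delta P}\le C\sqrt P$. By \eqref{eq:kkt2},
\[
\tfrac12c'\sqrt P\,\|g'\|\le\|\Pi_\perp Z^\top g'\|\le\lambda P\|\hat\theta\|+\|Z\|\|g''\|\le CP .
\]
This proves the bound on $\hat g$, and the argument applies unchanged to the centered problem.

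If $\sigma$ is odd, then $b=0$. Otherwise (A2) and symmetry show that, in each direction, $\ell(y,\cdot)$ tends to infinity with some probability $p>0$. Since $\|Z\hat\theta\|^2\le CP$, all but $pN/4$ samples have $|\hat h_\mu-b|\le C'$. A sufficiently large $|b|$ would thus violate the bound on $\epsilon_t$.
\end{proof}

\paragraph{Comparison with a smooth centered problem}
For small $\eps>0$, average the Moreau envelope of the loss over a Gaussian shift:
\[
\ell_\eps(y,h)=\E_\zeta\min_t\Big\{\ell(y,t)+\frac{(t-h-\eps\zeta)^2}{2\eps}\Big\}.
\]
The envelope is convex with a $1/\eps$-Lipschitz derivative. So $\ell_\eps$ is smooth, $0\le\ell_\eps\le\ell+\eps/2$, and $\ell_\eps(y,\cdot)\to\ell(y,\cdot)$ locally uniformly. It inherits (A2) and (A3). Let $\theta,h,g$ refer to the centered problem with loss $\ell_\eps$, and give its limiting parameters a subscript $\eps$. By Lemma~\ref{lem:force}, $\hat q_\eps\le C$. From now on, constants do not depend on $\eps$, and $P\to\infty$ is taken first. Put
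\begin{gather*}
d=\hat\theta-\theta,\qquad \mathcal D=\frac1P\sum_\mu\big[\ell(y_\mu,\hat h_\mu)-\ell_\eps(y_\mu,h_\mu)\big],\\
B_\mu(t)=\ell_\eps(y_\mu,h_\mu+t)-\ell_\eps(y_\mu,h_\mu)+g_\mu t\ \ge0,\qquad \mathcal B=\frac1P\sum_\mu B_\mu(\hat h_\mu-h_\mu).
\end{gather*}
The inequality $\ell\ge\ell_\eps-\eps/2$ bounds $\mathcal D$ from below. Inserting the supporting line of $\ell$ at $\hat h_\mu$ into the definition of $\ell_\eps$ bounds it from above:
\[
\mathcal B-\frac1Pg\cdot(\hat h-h)-C\eps\ \le\ \mathcal D\ \le\ -\frac1P\hat g\cdot(\hat h-h)+\frac\eps{2P}\|\hat g\|^2 .
\]
By the optimality conditions \eqref{eq:kkt} and \eqref{eq:kkt2},
\[
\frac1Pg\cdot(\hat h-h)=\lambda\theta\cdot d+\frac bP\sum_\mu g_\mu,\qquad
\frac1P\hat g\cdot(\hat h-h)=\lambda\hat\theta\cdot d+\frac{\bar z\cdot\theta}P\sum_\mu\hat g_\mu .
\]
The last term of the first identity is $\simeq0$: either $b=0$, or $b$ is bounded and the task is symmetric. The last term of the second is at most $C|\bar u\cdot\theta|\simeq0$ in size. Indeed, $\frac1P\sum_\mu\hat g_\mu$ is bounded by Lemma~\ref{lem:force}, and so is its product with $\|\bar z\|$, by \eqref{eq:kkt2}. Therefore, w.h.p.,
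\begin{equation}\label{eq:compare}
\lambda\|d\|^2+\mathcal B\le C\eps,\qquad |\mathcal D|\le C\sqrt\eps .
\end{equation}
The overlaps and the training loss of $\hat\theta$ are thus w.h.p.\ within $C\sqrt\eps$ of their deterministic limits for $\ell_\eps$. Those limits are consequently Cauchy as $\eps\to0$, and the overlaps and $\epsilon_t$ converge in probability. In particular $(M_\eps,Q_\eps)\to(M,Q)$ and $Q\ge M^2/\rho$.

\paragraph{Proof of (a)}
Suppose that $S=0$. By \eqref{eq:apriori}, $V_\eps^2\hat q_\eps\to0$, so $\eta_\eps=\omega_\eps+V_\eps f_\eps\to M\nu/\rho$ in $L^2$. The loss is differentiable at this point, so convexity gives
\[
f_\eps=-\ell_\eps'(y,\eta_\eps)\to f_0=-\ell'(y,M\nu/\rho)
\]
in probability. The $f_\eps$ are bounded in $L^2$ and $f_0$ is independent of $\zeta$. Hence $\hat V_\eps S_\eps=-\alpha\,\E[\zeta f_\eps]\to0$. By \eqref{eq:apriori} again,
\[
\sqrt{\hat q_\eps}\le S_\eps/V_\eps\le C(S_\eps+\hat V_\eps S_\eps)\to0 .
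\]
So $f_0=0$ and $Q=M=0$. This says that $\ell'(y,0)=0$ almost surely, contrary to (A2). \qed

\paragraph{Proof of (b): equations and training loss}
Now $S>0$, so $\hat V_\eps\le\sqrt{\alpha\hat q_\eps}/S_\eps$ is bounded. By \eqref{eq:apriori}, $V_\eps\to V>0$ along a subsequence. Then $\eta_\eps\to\eta$ and $f_\eps\to f$ pointwise. Comparing $\eta_\eps$ with the point $0$ gives the domination
\[
\ell_\eps(y,\eta_\eps)+\tfrac12V_\eps f_\eps^2\le\ell(y,0)+\tfrac12\eps+\omega_\eps^2/(2V_\eps).
\]
So we may pass to the limit in \eqref{eq:hats}--\eqref{eq:MQV}, using the form $\hat V=-\alpha\,\E[\zeta f]/S$, and in the training loss. This produces a solution, unique by Lemma~\ref{lem:unique}, and shows that $\epsilon_t\to\E\,\ell(y,\eta)$.

\paragraph{Proof of (b): test error}
We first show that $b\simeq0$. If not, there is $t\ne0$ such that the probability of $b/t\ge2$ does not tend to zero. Each $B_\mu$ is convex with minimum $B_\mu(0)=0$. So on that event, $B_\mu(b+z_\mu\cdot d)\ge B_\mu(t)$ whenever $|z_\mu\cdot d|\le|t|$. By \eqref{eq:compare},
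\[
\frac1P\sum_\mu\min\{1,B_\mu(t)\}\le\mathcal B+\frac{\|Zd\|^2}{Pt^2}\le C_t\,\eps .
\]
The left side has a deterministic limit by Lemma~\ref{lem:cavity}. Letting $\eps\to0$ gives $\ell(y,\eta+t)=\ell(y,\eta)-tf$ almost surely. Thus $-f$ is also a subgradient at $\eta+t$, which means that $f(y,\omega+t,V)=f(y,\omega,V)$. Since $S>0$, the variable $\omega$ has a positive density given $y$. So the continuous monotone function $f(y,\cdot,V)$ is periodic, hence constant. Then $\ell(y,\cdot)$ is affine and nonnegative, hence constant, contrary to (A2).

For a fresh input, $\hat y(x)=z\cdot\theta+(b+z\cdot d)$, and $\E_x(b+z\cdot d)^2\le C\eps$ w.h.p. The law of $(\nu,z\cdot\theta)$ converges, with its second moments, to the centered Gaussian with covariance entries $\rho,M_\eps,Q_\eps$. Letting $\eps\to0$ gives the stated law of $(\nu,\hat y(x))$, and with it the regression error. Finally, two centered jointly Gaussian variables with correlation $M/\sqrt{\rho Q}$ have opposite signs with probability $\frac1\pi\cos^{-1}(M/\sqrt{\rho Q})$. \qed

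\end{document}
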